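# Convergence of Connectionist Energy Minimization on Near-Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric network with a small cycle-cutset can be minimized globally by conditioning on the cutset and running a tree algorithm. We ask whether a small cutset also lets the standard Hopfield rule reach a *local* minimum quickly, and we determine exactly when it does. If the cutset has one unit, then from every initial state there is a schedule that reaches a stable state in $O(n^2)$ flips. An algorithm called *settle* computes this schedule. On the negative side, we construct networks whose cutset has two units and in which *every* execution from a given state takes $2^{\Omega(n)}$ steps, under central and distributed schedulers alike. Such networks can simulate any polynomial-space computation. Finding the stable state they reach is therefore PSPACE-hard, although their global minimum can be found with four passes over a forest. Earlier networks in which every execution is exponentially long had cutsets that grow with the network.

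## 1. Introduction

A Hopfield network lowers a quadratic energy function by updating one unit at a time (Hopfield, 1982). The process has two weaknesses: it may stop at a poor local minimum, and it may need exponentially many steps to stop at all (Haken & Luby, 1988; Schäffer & Yannakakis, 1991).

Pinkas and Dechter (1995) addressed both through the topology of the network. Their algorithm *activate* optimizes tree-like subnetworks exactly. Its extension *activate-with-cutset* is meant for near-tree networks, those that become acyclic when a few units, a *cycle-cutset*, are removed. They showed that each algorithm is at least as good as the one it replaces. This leaves open how much is gained. Near-tree networks might be so simple that the standard rule, suitably scheduled, already converges quickly on them.

On a tree every execution of the standard rule has $O(n^2)$ flips (Kaznatcheev, Cohen, & Jeavons, 2020). One cutset unit is enough for *some* execution to be exponentially long (Cohen, Jeavons, Kaznatcheev, van Marle, & Vazquez Alferez, 2026). The same authors show that if removing $k$ units leaves no edges at all, then a short execution, of length $O(2^k n)$, always exists (see also Kaznatcheev, 2026).

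Networks in which *every* execution is long are known for degree four (Monien & Tscheuschner, 2010; Michel & Scott, 2024) and, if terms on three variables are allowed, for pathwidth three (Kaznatcheev & Volgering, 2026). These are chains of gadgets with cycles in each gadget, so their cutsets are large. To our knowledge it was not known, for any fixed positive cutset size, whether a short execution must exist.

We answer this question for every cutset size. The worst cases for networks of $n$ units are:

| Cutset size | Longest execution | Shortest execution | Finding a reachable stable state |
|---|---|---|---|
| 0 | $O(n^2)$, known | at most $n$ | polynomial time |
| 1 | exponential, known | $O(n^2)$, Theorem 3.4 | polynomial time, Theorem 3.4 |
| 2 or more | exponential | $2^{\Omega(n)}$, Theorem 4.3 | PSPACE-hard, Theorem 4.3 |

Networks with one cutset unit have treewidth at most two. The positive result thus proves, for these networks, the conjecture of Kaznatcheev and Volgering (2026) that treewidth two always admits a short execution. The full conjecture remains open.

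On the negative side, our networks consist of two units and a forest of bounded degree, so they have treewidth at most three. PSPACE-hardness was known for general symmetric networks (Schäffer & Yannakakis, 1991; Orponen, 1996) and for degree four (Monien & Tscheuschner, 2010). At bounded treewidth it was known for synchronous systems with directed, non-symmetric rules (Eiben, Ganian, Hamm, & Korchemna, 2023). We know of no earlier proof for symmetric networks of bounded treewidth.

Section 2 fixes the model. Section 3 presents *settle* and bounds its running time. Section 4 gives the construction with two cutset units, which is verified in the appendix. Section 5 draws consequences for other activation functions, and Section 6 concludes.

## 2. Networks, Schedulers and Cutsets

A network has units with values $X_i\in\{0,1\}$, symmetric rational weights $w_{i,j}$ and biases $\theta_i$. Two units are neighbors if their weight is nonzero. Minimizing the energy is the same as maximizing the *goodness*

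$$G(X)=\sum_{i<j}w_{i,j}X_iX_j+\sum_i\theta_iX_i .$$

The *input* of unit $i$ is $h_i=\sum_j w_{i,j}X_j+\theta_i$. When activated, the unit takes the value $r(h_i,X_i)$, where

$$r(h,X)=\begin{cases}1&\text{if } h>0,\\ X&\text{if } h=0,\\ 0&\text{if } h<0.\end{cases}$$

The function $r$ is nondecreasing in both arguments. The variant in which a zero input gives the value one is also covered: scale the weights and biases to integers and add $1/2$ to every bias.

A unit is *unstable* if activation would change its value. Such a change is a *flip*, either a *rise* or a *fall*, and a single flip strictly increases $G$. A state is *stable* if no unit is unstable.

A *central* scheduler flips one unstable unit per step. A *distributed* scheduler flips any nonempty set of unstable units at once. An *execution* continues as long as some unit is unstable. Activations that change nothing are not counted.

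A *cycle-cutset*, or feedback vertex set, is a set of units whose removal leaves a forest (Dechter, 1990). Given a cutset of size $c$, a global optimum is found by $2^c$ runs of a linear tree algorithm.

## 3. The Algorithm

Suppose that removing the unit $z$ leaves a forest, and let $D$ be the number of edges in a longest path of that forest. Root each tree arbitrarily.

Replacing $X_v$ by $1-X_v$ reverses the signs of the weights at $v$ and changes some biases, but it preserves executions. By doing this where needed, from the roots downward, we may assume that all weights inside the forest are positive.

The algorithm alternately brings the forest to rest and activates $z$. There are usually many ways to bring the forest to rest, and the analysis depends on choosing a particular one.

### 3.1 Relaxing the forest

Fix the value $a$ of $z$ and a state $x$ of the forest. Each unit $v$ computes two *answers* $A_v^0$ and $A_v^1$, one for each value $b$ that its parent $p$ may end up with:

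$$A_v^b=r\Big(\theta_v+w_{v,z}\,a+w_{v,p}\,b+\sum_{c\in children(v)}w_{v,c}\,A_c^{x_v},\;\;x_v\Big). \qquad (1)$$

For a root the parent term is omitted and the two answers coincide. Note that $v$ uses its children's answers to its *present* value $x_v$. Since the weights are positive, $A_v^0\le A_v^1$.

The new state $x'=R_a(x)$ is defined from the roots downward. A root takes its answer, and every other unit takes

$$x'_v=A_v^{x'_p}. \qquad (2)$$

These two sweeps have the same shape as those of *activate*, with bits in place of goodness values.

**LEMMA 3.1** *While $z=a$, no forest unit is unstable in $x'=R_a(x)$. Moreover, $x'$ is reached from $x$ by flipping unstable units one at a time, each at most once.*

*Proof:* If $x'_v=x_v$, then the neighbors of $v$ have in $x'$ exactly the values used in (1), so $v$ is stable. If $v$ rises, its input is positive when its parent has the value $x'_p$ and each child $c$ has the value $A_c^0$. The actual values of the children are $A_c^1\ge A_c^0$, so $v$ is stable. Falling units are symmetric.

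We now order the rises. A rising unit $v$ *waits for* a rising child $c$ if $A_c^0=1$, and for a rising parent if $A_v^0=0$. No edge is used in both directions. Since the graph is a forest, the waiting relation is acyclic, and we perform the rises in an order that respects it.

Consider the moment when it is the turn of $v$. Every child with $A_c^0=1$ has $x'_c=1$, so it has either risen already or has the value one throughout. If $A_v^0=1$, this suffices to make the input of $v$ positive. Otherwise $x'_p=1$, and the parent has the value one for the same reason, so again the input is positive.

This argument relies only on units that never fall. Hence the falls, ordered symmetrically, may be interleaved with the rises in any way. □

### 3.2 Comparing two relaxations

For two states of the forest, write $\{x>\tilde x\}$ for the set of units that have the value one in $x$ and zero in $\tilde x$. The *components* of such a set are those of the subgraph it induces in the forest. The essential property of $R_a$ is that a difference between two states may spread, but cannot jump.

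**LEMMA 3.2** *Let $x'=R_a(x)$ and $\tilde x'=R_a(\tilde x)$. Every component $K$ of $\{x'>\tilde x'\}$ contains a unit of $\{x>\tilde x\}$.*

*Proof:* Suppose instead that $x\le\tilde x$ on $K$. Let $A$ and $\tilde A$ be the answers in the two computations. Call $v$ *split* if $A_v^b>\tilde A_v^b$ for some $b$.

The unit $v$ of $K$ nearest the root is split. This is clear if $v$ is a root. Otherwise its parent is not in $K$, so $x'_p\le\tilde x'_p$. For $b=x'_p$ we then have $A_v^b=1$ and $\tilde A_v^b\le\tilde x'_v=0$.

Now let $v$ be a deepest split unit of $K$. Since $x_v\le\tilde x_v$ and (1) is monotone, some child $c$ has $A_c^{x_v}=1$ and $\tilde A_c^{\tilde x_v}=0$. Then $\tilde A_c^{x_v}=0$ as well, so $c$ is split. Also $x'_c=A_c^1=1$ and $\tilde x'_c=\tilde A_c^0=0$, so $c\in K$. This contradicts the choice of $v$. □

**EXAMPLE 3.1** Other relaxations need not have this property. Take the path $1,2,3$, rooted at unit 1, with
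$$G=2X_1X_2+4X_2X_3-3X_1-X_2-2X_3 .$$
The state $000$ is stable. From $100$, flipping units 2, 3 and 1 in that order leads to the stable state $011$. The difference from $000$ has jumped from unit 1 to units 2 and 3. Equations (1) and (2) lead from $100$ to $000$ instead.

### 3.3 Alternating relaxations

We next compare a trajectory with its own shift by one period. This device is familiar from monotone dynamical systems (Smith, 1991). Tracing a change back along the tree is also the idea behind the quadratic bound of Kaznatcheev et al. (2020).

**LEMMA 3.3** *Let $x^t=R_{a_t}(x^{t-1})$ for $t\ge1$, where $a_t$ alternates between zero and one. Then $x^t=x^{t-2}$ for all $t\ge D+4$.*

*Proof:* Let $t\ge3$ and suppose that $\{x^t>x^{t-2}\}$ has a component $K_t$. A difference in the opposite direction is handled in the same way.

For $s\ge3$, the states $x^s$ and $x^{s-2}$ are the images of $x^{s-1}$ and $x^{s-3}$ under the same map. Repeated use of Lemma 3.2 therefore gives subtrees $K_t,K_{t-1},\dots,K_2$, where $K_s$ is a component of $\{x^s>x^{s-2}\}$ and consecutive subtrees intersect. On the other hand,

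$$K_{s-1}\cap K_{s+1}=\emptyset, \qquad (3)$$

because $x^{s-1}$ equals one on the first set and zero on the second.

Root the tree that contains these sets anew, at a unit of $K_2$, and let $u_s$ be the unit of $K_s$ nearest the new root. When two subtrees intersect, both of their top units lie on the path from the root to a common unit. The deeper of the two therefore belongs to both subtrees. In particular $u_3\in K_2$.

Assume that $u_s\in K_{s-1}$ and $s<t$. By (3), $u_s\notin K_{s+1}$. Hence $u_{s+1}$ is strictly deeper than $u_s$ and belongs to $K_s$. By induction, $u_t$ has depth at least $t-3$, so $t\le D+3$. □

### 3.4 The complete algorithm

---

**Algorithm settle (cutset unit $z$):**

1. Propagation of answers: compute (1) from the leaves to the roots.
2. Propagation of values: compute (2) from the roots to the leaves.
3. Flipping: activate the units with $x'_v\ne x_v$ in the order given by Lemma 3.1.
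4. If $z$ is unstable, flip it and return to step 1. Otherwise stop.

---

Figure 1: Algorithm settle

**THEOREM 3.4** *In a network of $n$ units with a cycle-cutset of size one, and from any initial state, settle produces an execution of the Hopfield rule that ends in a stable state. Each unit flips at most $D+3$ times. The execution has $O(n^2)$ flips and is computed with $O(n^2)$ arithmetic operations.*

*Proof:* By Lemma 3.1, only unstable units are flipped, and the state is stable when the algorithm stops. Suppose that steps 1–3 were performed $D+4$ times. By Lemma 3.3, the whole network would be in the same state after pass $D+4$ as after pass $D+2$. This is impossible, since $z$ flipped in between and every flip increases $G$. So there are at most $D+3$ passes. Each takes linear time and flips each unit at most once. □

In the terminology of Ganian, Hoang, Komusiewicz and Morawietz (2026), this solves the *pivoting* problem for these networks: it returns a local optimum together with the improving steps that lead to it.

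## 4. Negative Results for Two Cutset Units

With two cutset units the forest is no longer driven by a simple alternation. We use one unit, $z$, as a clock that takes the forest through a fixed program. The other unit, $y$, rewinds the program, and it does so only if the program has increased a stored number. That increase supplies the goodness for the next round.

Two ideas are borrowed. Orponen (1996) drives a computation in a symmetric network by a binary counter. Representing each bit on two rails, so that completion can be detected, is standard in self-timed circuits (Seitz, 1980). The difficulty here is that every cycle must pass through $y$ or $z$.

### 4.1 Tree programs

A *tree program* acts on registers placed at the nodes of a tree $T$. A register is either empty or holds a bit. There are two operations:

- *erase*$(v)$ empties $v$.
- *write*$(v,k)$ applies to an empty register $v$ with $d$ nonempty neighbors, where $0\le k\le d+1$. It stores one in $v$ if at least $k$ neighbors hold one, and zero otherwise.

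An *instruction* is a set of operations on distinct, pairwise nonadjacent registers. A program is a list of $m\ge1$ instructions. Which registers are empty at a given point does not depend on the data.

We require that the same $\nu$ registers, the *home* registers, are nonempty at the beginning and at the end. The program then defines a map $\Phi$ on their contents $\xi$. Each home register has an integer *price* $p_v\ge0$, and we put $V(\xi)=\sum_v p_v\xi_v$. The *run* from $\xi_0$ is the sequence $\xi_{j+1}=\Phi(\xi_j)$, stopped at the first $\tau\ge1$ with $V(\xi_\tau)\le V(\xi_{\tau-1})$.

**THEOREM 4.1** *Let a tree program have $m$ instructions and a total of $S$ registers and operations. From the program and $\xi_0$ one can construct in polynomial time a network of $O(mS)$ units with a cycle-cutset $\{y,z\}$, together with an initial state, such that:*

1. *All executions under a distributed scheduler end in the same stable state, in which designated units hold $\xi_\tau$.*
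2. *In every execution $y$ flips $2(\tau-1)$ times, and no input is ever zero.*
3. *Every unit has at least two neighbors.*

The network is described next. The proof is in the appendix.

### 4.2 The network

A round consists of $L=2m+2$ *steps*, with $z=0$ in odd steps and $z=1$ in even steps. Instruction $i$ is carried out in step $2i+1$.

We specify the network by listing the terms of $G$, and we use the same letter for a unit and its value. The number of units does not depend on the constants below. Let $\rho$ be 100 times that number, and put

$$\sigma_s=(-1)^{s+1},\qquad \delta_s=\rho^{-s}.$$

To *chain* a unit $u$ to a unit $u'$ is to add the term $-Hu(1-u')$, where $H$ is a large constant fixed below. Then $u$ cannot rise while $u'=0$, and $u'$ cannot fall while $u=1$. In those cases we call the unit *blocked*. A *pair* consists of two units, the second chained to the first. It is *low* in state $00$ and *high* in state $11$.

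Some units $u$ have a *scheduled bias* $\beta_u(0),\dots,\beta_u(L)$. The actual bias is $\beta_u(0)$, and timers supply the later changes.

**Latches.** Take two copies of $T$, the *true* copy and the *mirror* copy. Place a pair $\lambda=(\lambda_1,\lambda_2)$, called a latch, at each node of each copy. A register holding one has only its true latch high, and a register holding zero has only its mirror latch high. An empty register has both latches low.

For a home register $v$, put $B_\lambda=\rho^5(p_v+1)$ for the true latch and $B_\lambda=\rho^5$ for the mirror latch. For all other latches $B_\lambda=0$. Set

$$\Gamma=\rho^5+\sum_\lambda B_\lambda,\qquad H=\rho\,\Gamma .$$

Adjacent latches $\lambda,\mu$ in the same copy contribute the term $\rho\lambda_1\mu_1$. Each latch also contributes

$$y\,\big(-\rho^4\lambda_1+(\rho^4+B_\lambda)\lambda_2\big).$$

Both units of a latch have scheduled biases. The *resting* values are $-\rho^2$ for $\lambda_1$ and $\rho^2$ for $\lambda_2$. They apply at all indices $0,\dots,L$ except the following:

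- In the step of *write*$(v,k)$, the bias of $\lambda_1$ is $\rho(\frac12-k)$ in the true latch of $v$, and $\rho(\frac12-(d-k+1))$ in its mirror latch.
- In the step of *erase*$(v)$, the bias of $\lambda_2$ is $-\rho^2$ in both latches of $v$.

**Probes.** Probes report to $z$ that an operation is complete. For each operation, carried out in step $s$, and each of the two latches $\lambda$ it concerns, add a pair $(\pi_1,\pi_2)$ with the terms

$$\pi_2+(\delta_sz-\rho^4y)(\pi_1+\pi_2).$$

For a write add $\pi_1\lambda_2$, and for an erase add $-\pi_1\lambda_1$. The unit $\pi_1$ has a scheduled bias with resting value $-2$. In step $s$ this bias is $-\frac12$ for a write and $\frac12$ for an erase.

**The guard.** A single unit $\gamma$ keeps $y$ from rising in the middle of a round. Its term is $\gamma(\delta_1z-\Gamma y)$. Its scheduled bias is $-1$ at indices $0$ and $L$, and $1$ in between.

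**Timers.** There is one timer for each scheduled unit $u$ and each $s$ with $\beta_u(s)\ne\beta_u(s-1)$. A timer is a path of new units

$$t_1,\;g_2,\;t_2,\;g_3,\;t_3,\;\dots,\;g_L,\;t_L,$$

each chained to its predecessor. We call the $t_j$ *ticks* and the $g_j$ *gates*. The terms are

$$\big(\beta_u(s)-\beta_u(s-1)\big)\,t_s\,u\;+\;\sum_{j=1}^{L}t_j\big(\rho^3+e_jz-\rho^4y\big)\;+\;\sum_{j=2}^{L}g_j\big(\sigma_j\delta_j(\tfrac12-z)-\rho^4y\big),$$

where $e_1=e_L=\delta_1$, and $e_j=2\sigma_j\delta_j$ for $1<j<L$.

**Shadows.** Shadows remember the previous value of $V$. Each latch $\lambda$ of a home register has a pair $(q_1,q_2)$, its *shadow*, and a unit $f$, its *flag*. Their terms are

$$\begin{aligned}
&q_1\big(y-1-\rho^{-2}z+\rho^{-3}(\lambda_2-\tfrac12)\big)\\
+\;&q_2\big(B_\lambda(1-y)+\rho^{-2}(\tfrac12-z)\big)\\
+\;&f\,\big(1-y+\delta_1(z-1)+\rho^{-4}(q_1-\tfrac12)\big).
\end{aligned}$$

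**The cutset units.** Let $N$ be the number of timers. Put $M_1=N+1+2\nu$. For $s>1$, let $M_s$ be $N$, plus twice the number of writes in step $s$, plus four times the number of erases in step $s$. Define

$$\Theta=\sum_{s=1}^{L}\sigma_sM_s\delta_s,\qquad w=\Theta-2\nu\rho^{-2}-\delta_L .$$

The remaining terms are

$$(2\nu\rho^{-2}-\Theta)\,z\;-\;(\nu+\tfrac12)\,y\;+\;w\,yz .$$

Once $y$ and $z$ are removed, what remains is the guard and two copies of $T$, with further trees attached by single edges. This is a forest. Multiplying $G$ by $2\rho^L$ makes all weights and biases integers.

### 4.3 Exponential executions and PSPACE-hardness

**LEMMA 4.2** *Fix a one-dimensional cellular automaton in which a site stores a constant number of bits and reads its two neighbors. The end sites may have rules of their own. One step of the automaton on $\ell$ sites is computed by a tree program with $O(1)$ instructions, on a tree of bounded degree with $O(\ell)$ registers.*

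*Proof:* The tree has a path of *bus* registers $b_1,\dots,b_\ell$. Each bus has a constant number of legs of length two, consisting of a *port* adjacent to the bus and a *cell* beyond it. Data are kept in cells. Buses and ports are empty between the transfers described next.

We can place the AND or the OR of one or two cells of site $i$ in an empty cell of a site $j$ with $|i-j|\le1$, as follows:

1. Write the ports of the operands with $k=1$.
2. Write $b_i$ with the appropriate $k$.
3. With $k=1$, write in turn $b_j$ (if $j\ne i$), the target port and the target cell.
4. Erase the ports and buses used.

Transfers from sites at distance at least four do not interfere. Each residue class modulo four can therefore be treated in parallel. Constants are written directly into cells, with $k=0$ or $k=1$.

Store every bit together with its complement. Each new bit, and its complement, is then a monotone formula of constant size in nearby cells. Evaluate these formulas into spare cells, erase the home cells, copy the results back, and erase the spare cells. □

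**THEOREM 4.3** *The following hold for networks with a cycle-cutset of size two, even when the remaining forest has bounded degree.*

1. *There is a constant $\alpha>0$ such that, for infinitely many $n$, some network of $n$ units has a state from which every execution takes more than $2^{\alpha n}$ steps. This holds under central and distributed schedulers.*
2. *Given a network and a state, finding a stable state reachable from it is PSPACE-hard. This remains true when exactly one stable state is reachable.*

*Proof:* Let site $i$, for $0\le i<\ell$, store a digit $a_i$ and a carry $c_i$, both of price $2^i$. All other stored bits have price zero. Use the rule

$$a_i'=a_i\oplus c_i,\qquad c_{i+1}'=a_i\wedge c_i,\qquad c_0'=1,$$

and discard the carry out of the last site. One step changes $V$ by $1-2^\ell a_{\ell-1}c_{\ell-1}$.

Start with all digits and carries zero. Then $V$ increases by one in each step until $a_{\ell-1}=c_{\ell-1}=1$, which requires $V\ge2^\ell$. Hence $\tau>2^\ell$. Lemma 4.2 and Theorem 4.1 give a network of $O(\ell)$ units in which $y$ flips at least $2^{\ell+1}$ times. The forest has bounded degree, because $T$ has bounded degree and $m$ is constant. This proves part 1.

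For part 2, fix a deterministic linear-space Turing machine that decides a PSPACE-complete language and leaves its answer in the first tape square. Its configurations evolve by a cellular automaton that leaves halting configurations unchanged. Choose $\ell$, linear in the input length, so that the machine uses at most $\ell$ squares and $2^\ell$ steps. Run this automaton beside the counter, on bits of price zero. Since $\tau>2^\ell$, the contents $\xi_\tau$ include the answer, and so does the unique reachable stable state. □

Running the Hopfield rule solves the problem of part 2 in polynomial space, so this classification is exact.

## 5. Consequences for Other Activation Functions

Algorithm *activate* departs from the Hopfield rule only on tree-like subnetworks, which it discovers starting from units with a single neighbor. The networks of Theorem 4.3 have no such units. Started with cleared pointers, *activate* therefore takes exponential time on them under every scheduler.

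The sequential form of *activate-with-cutset* behaves very differently. It alternates exact optimization of the forest with Hopfield steps on $y$ and $z$. Each cutset flip increases the goodness, so no assignment to $(y,z)$ is optimized twice, and at most four tree passes are made. The comparison between the two algorithms made by Pinkas and Dechter (1995) thus extends to an exponential separation in convergence time.

A small amount of noise does not remove the lower bound. With integer weights, every input along our executions has absolute value at least one. A Boltzmann machine at temperature at most $1/n$ then disobeys the Hopfield rule with probability at most $e^{-n}$ per activation. Since $\alpha\le1$, with probability at least $1-(2/e)^n$ it meets no stable state in its first $2^{\alpha n}$ activations.

Finally, the factor $D$ in Theorem 3.4 is of the right order. Keep only $z$ and one timer, set $y=0$, and take $\nu=0$ and all $M_s=1$. The forest is then a path with $D=2L-2$. Points 2(a) and 3 of the appendix show that $z$ flips $L-1=D/2$ times in every execution from the all-zero state.

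## 6. Conclusions

We have shown the following.

1. With one cutset unit, the Hopfield rule can always be scheduled to converge in $O(n^2)$ flips, whatever the weights. The schedule is computed by repeated sweeps that pass two bits along each tree edge.

2. With two cutset units, no schedule need help. Every execution can be exponentially long, and the network can carry out any polynomial-space computation. In particular, no bound of the form $n^{f(c)}$ in the cutset size $c$ holds for the shortest execution.

3. On these same networks, cutset conditioning finds a global minimum in four tree passes. A near-tree topology is therefore of no guaranteed use unless the activation function exploits it.

The networks of Section 4 have treewidth at most three, and the argument of Section 3 needs a single unit that meets all cycles. Whether every network of treewidth two has a short execution is not decided by either result.

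## A. Appendix

*Proof of Theorem 4.1:* The size of the network, its cutset and part 3 can be read off the construction.

The *ready state* for $\xi$ is defined as follows. The latches represent $\xi$, with all non-home registers empty. Each shadow is in the same state as its latch. All other units, including $y$ and $z$, are zero. The initial state is the ready state for $\xi_0$.

We show that every execution from the ready state for $\xi$ goes through steps $1,\dots,L$ with $y=0$, after which the latches represent $\Phi(\xi)$. If $V$ has not increased, the execution then stops. Otherwise it goes through a *clearing* stage, with $(y,z)=(1,1)$, and a *copying* stage, with $(y,z)=(1,0)$, and arrives at the ready state for $\Phi(\xi)$. Points 1–6 treat a central scheduler, and point 7 a distributed one.

**1. Magnitudes.** Every unit has fewer than $\rho/100$ neighbors. The weight from a timer to its scheduled unit is at most $2\rho^2$ in absolute value. From now on we count these contributions as part of the unit's bias, which is then below $\rho^3$ in absolute value in every state.

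Apart from chain terms, the input of a forest unit is below $2\Gamma<H$ in absolute value. So blocked units are stable, and no chain is ever violated. The chain terms contribute nothing to the input of a unit that is not blocked. All inputs quoted below are those of unblocked units.

**2. The forest during step $s$.** Step $s$ begins in a state with the following properties, which hold for $s=1$ and are restored at each step by points 2–4:

- $y=0$ and $\frac12-z=\sigma_s/2$.
- Every timer is on exactly up to $t_{s-1}$, and is entirely off if $s=1$.
- The latches represent the registers after the instructions of all earlier steps.
- Each probe is low or high, and those belonging to step $s$ or later are low.
- The shadows are as in the ready state. The guard and the flags are on exactly when $s>1$.

We list what happens while $y$ and $z$ keep their values.

(a) *Timers.* A tick has input at least $\rho^3-2\rho^2-1>0$. The gate $g_j$ has input $\sigma_j\sigma_s\delta_j/2$, which is positive for $j=s$ and negative for $j=s+1$. So each timer raises $g_s$ (if $s>1$), then raises $t_s$, and stops. The bias of a scheduled unit $u$ therefore changes at most once during the step, from $\beta_u(s-1)$ to $\beta_u(s)$.

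(b) *Latches.* Probes and shadows contribute less than $\rho/4$ in absolute value to the input of a latch unit. Adjacent latches contribute less than $\rho^2/4$. With resting biases, both the low and the high state are therefore stable. The latches operated on in a step are nonadjacent, so each of them sees neighbors that do not change.

Consider *write*$(v,k)$, where $j$ of the $d$ nonempty neighbors hold one. After the biases change, $\lambda_1$ rises in the true latch exactly when $j\ge k$. It rises in the mirror latch exactly when $d-j\ge d-k+1$, that is, when $j<k$. The unit $\lambda_2$ then follows. So exactly one latch becomes high, and it is the correct one.

For *erase*$(v)$, a high latch lowers $\lambda_2$ and then $\lambda_1$, while a low latch does not move.

In the following even step the biases return to rest. The states just reached are stable under both the old and the new biases, so no latch moves.

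(c) *Probes.* A high probe is stable, and so is a low probe with its resting bias. With its active bias, $\pi_1$ has input $\lambda_2-\frac12$ for a write and $\frac12-\lambda_1$ for an erase, up to a term of size at most $\delta_1$.

So $\pi_1$ and then $\pi_2$ rise once the bias is active and the latch is high (for a write) or low (for an erase). Exactly two probe units rise for a write and four for an erase, and they have all risen only when the operation is complete. The unused probe of a write stays low, also in the following step.

(d) *The other units.* With $y=0$, the input of $q_1$ is negative and that of $q_2$ is positive. Hence low and high shadows are both stable. Flags have positive input and rise in step 1. The guard follows the sign of its bias. It rises in step 1 and falls in step $L$, each time after a tick of one of its timers.

**3. The unit $z$ during step $s$.** Exactly $\nu$ shadows are high, so their contribution to $h_z$ cancels the term $2\nu\rho^{-2}$. In the ready state, $h_z=-\Theta$.

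Let $s<L$. Over the whole step each timer adds $\sigma_s\delta_s$ to $h_z$. For $s>1$, its gate first adds $-\sigma_s\delta_s$ and its tick then adds $2\sigma_s\delta_s$. Each probe unit, flag or guard that rises in the step also adds $\sigma_s\delta_s$, since such rises occur only in odd steps. There are $M_s$ contributions in all. When they are complete,

$$\sigma_sh_z=\sigma_s\Big(\sum_{j\le s}\sigma_jM_j\delta_j-\Theta\Big)=M_{s+1}\delta_{s+1}-M_{s+2}\delta_{s+2}+\cdots\pm M_L\delta_L .$$

Since $1\le M_j<\rho$, the terms of this alternating sum strictly decrease in size. The sum therefore lies strictly between $0$ and $\delta_s$.

While any contribution is incomplete, $\sigma_sh_z$ is smaller by at least $\delta_s$, and so it is negative. The unit $z$ is unstable exactly when $\sigma_sh_z>0$. Thus it becomes unstable exactly when all flips listed in point 2 have been made. Its flip begins step $s+1$.

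Step $L$ begins with $z=1$ and $h_z>0$. The gates and ticks of this step increase $h_z$. The fall of the guard subtracts $\delta_1$, but it comes after a tick that has added $\delta_1$. So $z$ is stable throughout step $L$.

**4. The unit $y$ during the steps.** Let $P=\sum_\lambda B_\lambda\lambda_2$. Let $Q$ be the corresponding sum of $B_\lambda q_2$ over the shadows, and let $C$ be the number of timer and probe units that are on. In every state,

$$h_y=P-Q-\Gamma\gamma-\rho^4C-\rho^4\sum_\lambda(\lambda_1-\lambda_2)+\Big(\sum q_1-\nu\Big)-\sum f-\tfrac12+wz. \qquad (4)$$

Here $|w|<\frac12$, because $0<\Theta\le M_1\delta_1\le1/100$. Throughout the steps, $\sum q_1=\nu$ and $Q=\rho^5(\nu+V(\xi))$.

In step 1 we have $P=Q$, so $h_y<0$. From then until the guard falls, $h_y<P-\Gamma<0$. After the guard falls, the latches represent $\Phi(\xi)$, and (4) reads

$$h_y=\rho^5\big(V(\Phi(\xi))-V(\xi)\big)-E,\qquad 0<E<\rho^5 .$$

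The bounds on $E$ hold however many timers have completed step $L$.

If $V(\Phi(\xi))\le V(\xi)$, then $y$ remains stable. The timers finish, and the network reaches a stable state that is determined by $\xi$ and whose true latches hold $\Phi(\xi)$.

Otherwise $y$ is unstable from the fall of the guard until it rises. Its rise begins the clearing stage.

**5. Clearing, $(y,z)=(1,1)$.** Whenever $y=1$, the terms of order $\rho^4$ make the input of $\lambda_1$ negative and that of $\lambda_2$ positive, whatever the timers do. So the latches keep their states. The guard stays off. Every timer and probe unit has negative input, so these units fall, each chain from its last unit to its first.

Both shadow units have negative input, so the shadows become low. A flag has input $\rho^{-4}(q_1-\frac12)$, so it falls once its shadow is low and not before.

Since $Q$ only decreases, $P-Q\ge\rho^5$. The other terms of (4) total less than $\rho^5$ in absolute value, so $y$ is stable.

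For $y=1$ the input of $z$ is $-\delta_L$ plus the following contributions:

- A timer that is not entirely off contributes at least $\delta_1-4L\delta_2>\delta_1/2$.
- A probe unit that is on contributes at least $\delta_{L-1}$.
- A shadow and its flag contribute $\delta_1f-\rho^{-2}(q_1+q_2)$. This exceeds $\delta_1/2$ until the flag falls, and it is zero afterwards.

Each nonzero contribution exceeds $\delta_L$. So $z$ becomes unstable exactly when all timers, probes, shadows and flags are off. Its fall begins the copying stage.

**6. Copying, $(y,z)=(1,0)$.** As in point 5, the latches, timers, probes and guard do not move. A flag has input at most $-\delta_1+\rho^{-4}/2<0$, so it stays off.

The unit $q_1$ has input $\rho^{-3}(\lambda_2-\frac12)$, and $q_2$ has input $\rho^{-2}/2$. So the shadows of the high latches become high, and the others stay low. This only lowers $h_z$, so $z$ is stable.

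Equation (4) now reads

$$h_y=-\tfrac12+\sum\big(B_\lambda(1-q_2)+q_1-1\big),$$

where the sum is over the $\nu$ high home latches. A summand is zero if the shadow is high, and at least $\rho^5-1$ otherwise. Hence $y$ becomes unstable exactly when the copying is complete. Its fall produces the ready state for $\Phi(\xi)$.

**7. Distributed schedulers.** In each stage above, an unstable unit remains unstable when other forest units flip. A cutset unit is unstable only when no other unit is, with one exception: $y$ in step $L$, which remains unstable as the timers finish.

Any set of simultaneous flips can therefore be carried out one at a time, with $y$ last, and the resulting state is the same. So points 2–6 cover distributed executions as well.

All the inequalities used are strict, so no input is ever zero. Applying points 2–6 to $\xi_0,\dots,\xi_{\tau-1}$ in turn proves parts 1 and 2. □

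## References

Cohen, D. A., Jeavons, P. G., Kaznatcheev, A., van Marle, M., & Vazquez Alferez, S. (2026). Binary constraints on one additional variable can create exponential ascents for local search. arXiv:2605.12425.

Dechter, R. (1990). Enhancement schemes for constraint processing: Backjumping, learning and cutset decomposition. *Artificial Intelligence, 41*(3), 273–312.

Eiben, E., Ganian, R., Hamm, T., & Korchemna, V. (2023). A structural complexity analysis of synchronous dynamical systems. arXiv:2312.08385.

Ganian, R., Hoang, H. P., Komusiewicz, C., & Morawietz, N. (2026). A parameterized-complexity framework for finding local optima. arXiv:2601.00560.

Haken, A., & Luby, M. (1988). Steepest descent can take exponential time for symmetric connection networks. *Complex Systems, 2*(2), 191–196.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, 79*, 2554–2558.

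Kaznatcheev, A. (2026). Vertex cover number of valued constraints is a structural parameter for efficient local search. arXiv:2608.06502.

Kaznatcheev, A., Cohen, D. A., & Jeavons, P. G. (2020). Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research, 69*, 1077–1102.

Kaznatcheev, A., & Volgering, W. (2026). All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.

Michel, L., & Scott, A. (2024). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

Monien, B., & Tscheuschner, T. (2010). On the power of nodes of degree four in the local max-cut problem. In *Algorithms and Complexity (CIAC 2010)*, pp. 264–275. Springer.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation, 8*(2), 403–415.

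Pinkas, G., & Dechter, R. (1995). Improving connectionist energy minimization. *Journal of Artificial Intelligence Research, 3*, 223–248.

Schäffer, A. A., & Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing, 20*(1), 56–87.

Seitz, C. L. (1980). System timing. In Mead, C., & Conway, L., *Introduction to VLSI Systems*, chap. 7. Addison-Wesley.

Smith, H. L. (1991). Periodic tridiagonal competitive and cooperative systems of differential equations. *SIAM Journal on Mathematical Analysis, 22*(4), 1102–1109.
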